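# Sharp Learning Curves for Distribution-Free Learning With Prior Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Campi and Vidyasagar showed that a concept class equipped with a prior is distribution-free learnable if and only if it is distribution-free dispersable. Their theorem gives no rate, and it assumes that every assignment of input distributions to targets is measurable. In this paper, that assumption is removed and the optimal learning curve is determined. For every Borel class with finitely many labels, every prior and every sample size $t$, the least achievable mean error lies between $\kappa_t\Psi(t)$ and $\Psi(t)$. Here $\Psi$ is defined by the combinatorial dimensions of the likely subclasses, and $\kappa_t$ increases from $1/8$ to $1/(2e)$. Neither of the constants $1/(2e)$ and $1$ can be improved. The upper bound rests on a graded form of the one-inclusion density inequality, by which one algorithm attains the one-inclusion bound for all members of a nested sequence of classes at once. Upper and lower bounds on the sample complexity follow. Finally, dispersability is shown to be necessary and sufficient for learning real-valued classes from rounded labels.**

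***Index Terms*—Bayesian learning, dispersability, learning curves, one-inclusion graph, sample complexity.**

## I. Introduction and Problem Definition

### A. The Problem: Distribution-Free Learning With Prior Information

Let $F$ be a class of functions from $X$ to a label set $Y$. We assume that $X$ and $F$ are standard Borel spaces and that $(g,x)\mapsto g(x)$ is Borel. Until Section V, $Y$ is finite. Concept classes correspond to $Y=\{0,1\}$.

A *hypothesis* $h$ assigns to each $x$ a probability vector $h(\cdot\mid x)$ on $Y$. Its error against a target $g$, under a probability $P$ on $X$, is

$$d_P(g,h):=\int_X\bigl[1-h(g(x)\mid x)\bigr]P(dx).$$

For concepts, this is the $L^1(P)$ distance between $g$ and $h(1\mid\cdot)$.

The following model is due to Campi and Vidyasagar [8]. The learner knows a prior probability $Q$ on $F$. Let $\mathcal P^*$ be the space of probabilities on $X$. An adversary selects a *kernel*, that is, a Borel map $K:F\to\mathcal P^*$. The target $g$ is drawn from $Q$, and then $x_1,\dots,x_t$ are drawn independently from $K(g)$. An *algorithm* $\{a_t\}$ turns the data $(x_j,g(x_j))_{j\le t}$ into a hypothesis $h_t$. It is *proper* if it takes values in $F$. We write $\Pr_t$ for the joint law of the target and the sample.

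*Definition 1 (Learnability [8]):* The class $F$ is *distribution-free (d.f.) PAC learnable with prior information (w.p.i.)* if some proper algorithm satisfies

$$\lim_{t\to\infty}\sup_K\Pr\nolimits_t\{d_{K(g)}(g,h_t)>\epsilon\}=0\qquad\text{for all }\epsilon>0.\qquad\square$$

Our main object is the *optimal learning curve*

$$R(t):=\inf_{a_t}\sup_K E\bigl[d_{K(g)}(g,h_t)\bigr].$$

The *sample complexity* $t^*(\delta,\epsilon)$ is the least $t\ge1$ for which some $a_t$ achieves $\sup_K\Pr_t\{d_{K(g)}(g,h_t)>\epsilon\}\le\delta$. Improper algorithms are admitted in both quantities, since proper ones can lose a logarithmic factor already in the classical PAC model [7].

Algorithms are required to be universally measurable, jointly in the data and the query point. We use the following facts from [6, Ch. 7]. Analytic sets are universally measurable. Universal measurability is preserved by composition and by integration against Borel kernels. An analytic subset of a product has a universally measurable selection over its projection (the Jankov–von Neumann theorem).

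### B. Summary of Known Results

The main distribution-free result of [8], Theorem 9 there, characterizes the learnable concept classes by a property called d.f. dispersability, which is recalled in Section V. Its proof also extracts subclasses of finite VC-dimension and large prior probability. The theorem assumes that *every* map $F\to\mathcal P^*$ is a kernel. This makes every subset of $F$ measurable, so a standard Borel class meets the assumption only if it is countable. Necessity is not established for real-valued classes, and sample complexity is evaluated only for a fixed input distribution.

Without a prior, the quantitative theory is well developed. For VC-dimension $d$, the one-inclusion algorithm of Haussler, Littlestone and Warmuth [16] has mean error at most $d/(t+1)$. The constant is asymptotically optimal for some classes [20]. Every class of that dimension obeys a lower bound asymptotic to $(d-1)/(2et)$ [10, Ch. 14]. The optimal order of the sample complexity was found by Hanneke [12]. For more than two labels, the relevant parameter is the DS-dimension of Daniely and Shalev-Shwartz [9]. Pabbaraju [23] recently extended the bound of [16] to this dimension, using a spanning lemma of Hanneke, Meng, Moran and Shaeiri [13]. These upper bounds give no information when the dimension of $F$ is infinite, which is the case that motivates a prior.

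Two other lines of work are close to ours. Benedek and Itai [5] proved that countable unions of VC classes are learnable at target-dependent rates. Hanneke, Moran and Thiessen [14] showed that the rate can be taken of order $1/t$, with a target-dependent constant. Haussler, Kearns and Schapire [15] bounded Bayesian learning curves for inputs that are independent of the target. That is a different problem from the present one, in which the input distribution is chosen as a function of the target.

### C. From Learnability to Learning Curves

We call $w:F\to\{0,1,\dots,\infty\}$ a *grading* if each subclass $\{w\le d\}$ has dimension at most $d$. The dimension in question, defined in Section II, is within one of the VC- or DS-dimension. Set

$$\Psi(t):=\inf_w\int_F\min\{1,w(g)/t\}\,Q(dg),\qquad \kappa_t:=\frac12\Bigl(\frac t{t+1}\Bigr)^{t+1}.\tag{1}$$

Our main result, Theorem 3, is that for all $F$, $Q$ and $t$,

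$$\kappa_t\Psi(t)\le R(t)\le\Psi(t),$$

and that both constants are asymptotically optimal. This is a statement about each individual prior, and the constants do not depend on the number of labels.

The proof has two parts. First, every algorithm gives rise to a grading. Second, every grading gives rise to an algorithm whose mean error on each target $g$ is at most $w(g)/t$. The second part strengthens the density inequalities of [16] and [23]. It shows that their error bounds can be met along a whole nested sequence of classes, with no penalty for model selection.

Section II introduces gradings and expresses $\Psi$ through a single tail function of the prior. Section III proves the main result, and Section IV bounds the sample complexity. Section V returns to proper algorithms and proves the dispersability characterization without the assumption of [8], in a form that covers real-valued classes. Section VI lists some open questions.

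## II. Graded Classes of Functions

Following [9], call a nonempty set $B\subseteq Y^d$ a *pseudo-cube* if, for each $v\in B$ and each $i$, some element of $B$ differs from $v$ in coordinate $i$ and nowhere else. Coordinate projections of a pseudo-cube are pseudo-cubes, and so are the nonempty slices obtained by fixing some coordinates. The DS-dimension $\mathrm{DS}(H)$ is the supremum of the $d$ for which the restriction of $H$ to some $d$ points contains a pseudo-cube. The only pseudo-cube in $\{0,1\}^d$ is the whole cube, so for concepts this is the VC-dimension.

*Definition 2 (Anchored Dimension):* A *$d$-cube*, $d\ge1$, consists of finitely many functions in $F$ and points $z_0,\dots,z_d\in X$ such that:

1) all the functions agree at the *anchor* $z_0$;
2) their vectors of values at $z_1,\dots,z_d$ are distinct and form a pseudo-cube.

For $H\subseteq F$, $\operatorname{adim}H$ is the supremum of the $d$ for which $H$ contains a $d$-cube, and is zero if there is none. □

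The points of a cube are necessarily distinct, and a $d$-cube contains cubes of all smaller dimensions. Slicing shows that $\mathrm{DS}(H)-1\le\operatorname{adim}H\le\mathrm{DS}(H)$.

*Definition 3 (Grading and Dimension Tail):* A *grading* is a Borel map $w:F\to\{0,1,\dots,\infty\}$ with $\operatorname{adim}\{w\le d\}\le d$ for every finite $d$. The *dimension tail* of $Q$ and its running average are

$$\tau(d):=\inf\{Q(F\setminus H):H\text{ Borel},\ \operatorname{adim}H\le d\},\qquad\bar\tau(t):=\frac1t\sum_{d=0}^{t-1}\tau(d).\qquad\square$$

The subclasses that nearly attain $\tau(d)$ need not be nested. Making them nested costs only a constant factor.

*Lemma 1:* For each $\eta>0$ there is a grading with $Q\{w>d\}\le(1+\eta)\tau(\lfloor d/4\rfloor)$ for all $d$. Moreover, $\bar\tau(t)\le\Psi(t)\le4\bar\tau(t)$.

*Proof:* We first check that if $\operatorname{adim}A\le a$ and $\operatorname{adim}A'\le a'$, then

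$$\operatorname{adim}(A\cup A')\le a+a'+1.\tag{2}$$

Suppose the union contains an $(a+a'+2)$-cube, and group its members by their values at $z_1,\dots,z_{a+1}$. If every group meets $A$, one representative from each gives an $(a+1)$-cube in $A$. Otherwise some group is an $(a'+1)$-cube in $A'$. Both cases are impossible.

For $j\ge0$, choose a Borel set $H_j$ with $\operatorname{adim}H_j\le2^j-1$ and $Q(F\setminus H_j)\le(1+\eta)\tau(2^j-1)$. This is possible even when $\tau(2^j-1)=0$. In that case take the lower limit of admissible sets whose complements have summable probabilities; it is admissible because cubes are finite.

Let $w(g):=2^{j+1}-2$, where $j$ is the first index with $g\in H_j$, and let $w(g):=\infty$ if there is none. If $2^{j+1}-2\le d\le2^{j+2}-3$, then $\{w\le d\}=H_0\cup\dots\cup H_j$. By (2), this set has anchored dimension at most $2^{j+1}-2\le d$. Since $\lfloor d/4\rfloor\le2^j-1$ and $\tau$ is nonincreasing, the first claim follows.

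Every grading satisfies $Q\{w>d\}\ge\tau(d)$ and

$$\int\min\{1,w/t\}\,dQ=\frac1t\sum_{d=0}^{t-1}Q\{w>d\}.$$

Together with the first claim, this proves the second. □

The next example shows that any nonincreasing sequence in $[0,1]$ tending to zero is a dimension tail.

*Example 1:* Let $X=[0,1]$. Draw a nonnegative integer $N$ from any law, and then draw $N$ independent uniform switching times $\theta_1<\dots<\theta_N$. The target is $g(x)=\#\{i:\theta_i\le x\}\bmod2$.

The pattern $1,0,1,\dots$ on $d+1$ increasing points requires $d+1$ switches, so $N$ is a grading. Conversely, suppose $Q(H\cap\{N=n\})>0$, and let $\theta$ be a Lebesgue density point of the corresponding set of switching times. That set meets all $2^n$ open orthants at $\theta$, arbitrarily close to $\theta$. Hence $H$ contains an $n$-cube with anchor $0$ and points $\theta_1,\dots,\theta_n$. It follows that

$$\tau(d)=Q\{N>d\},\qquad\Psi(t)=E\min\{1,N/t\}.\qquad\square$$

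## III. Connections Between Gradings and the Learning Curve

### A. From an Algorithm to a Grading

It is natural to grade a target by its worst error over all input distributions. For a universally measurable algorithm, however, that supremum need not be measurable, and the maximizing distributions need not form a kernel. We avoid this difficulty by means of Kellerer's duality theorem for Suslin functions.

*Lemma 2 [19, Sec. 2]:* Let $\phi:F^k\to[0,1]$ be such that all the sets $\{\phi>a\}$ are analytic. Then

$$\sup_\mu\int\phi\,d\mu=\inf\sum_{i=1}^k\int u_i\,dQ.$$

The supremum is over probabilities on $F^k$ whose marginals all equal $Q$. The infimum is over $Q$-integrable Borel functions $u_i:F\to(-\infty,\infty]$ with $\sum_iu_i(g_i)\ge\phi(g_1,\dots,g_k)$ everywhere.

*Lemma 3:* Let $\ell:F\times\mathcal P^*\to[0,1]$ be universally measurable, and put $\Lambda:=\sup_K\int\ell(g,K(g))\,Q(dg)$. Let $Z_1,\dots,Z_m\subseteq F^k\times\mathcal P^*$ be analytic sets and $b_1,\dots,b_m\in[0,1]$. Suppose that

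$$\frac1k\sum_{i=1}^k\ell(g_i,P)\ge b_j\qquad\text{for all }(g_1,\dots,g_k,P)\in Z_j.$$

Then, for every $\eta>0$, there is a Borel function $\rho:F\to[0,\infty]$ such that $\int\rho\,dQ\le\Lambda+\eta$ and

$$\frac1k\sum_{i=1}^k\rho(g_i)\ge b_j\qquad\text{for all }(g_1,\dots,g_k,P)\in Z_j.$$

*Proof:* Close each $Z_j$ under permutations of the $g_i$, and add $Z_0:=F^k\times\mathcal P^*$ with $b_0:=0$. Let $\phi(g_1,\dots,g_k)$ be the largest $b_j$ for which the tuple lies in the projection of $Z_j$. This function is symmetric and satisfies the hypothesis of Lemma 2. The Jankov–von Neumann theorem gives a universally measurable choice $P=P(g_1,\dots,g_k)$ with $k^{-1}\sum_i\ell(g_i,P)\ge\phi$.

Draw the tuple from any $\mu$ with marginals $Q$, and fix $i$. By the transfer theorem [18, Th. 6.10], $(g_i,P)$ has the law of $(g,\psi(g,U))$, where $\psi$ is Borel, $g\sim Q$, and $U$ is an independent uniform variable. Each $\psi(\cdot,u)$ is a kernel, so Fubini's theorem gives $E\ell(g_i,P)\le\Lambda$. Hence $\int\phi\,d\mu\le\Lambda$.

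Take functions $u_i$ from Lemma 2 with $\sum_i\int u_i\,dQ\le\Lambda+\eta$, and put $\rho:=\sum_iu_i$. Adding the constraint of Lemma 2 over the $k$ cyclic shifts of a tuple gives $\sum_i\rho(g_i)\ge k\phi$. Constant tuples show that $\rho\ge0$. □

The next lemma is the classical unseen-points argument [10, Ch. 14], written for pseudo-cubes.

*Lemma 4:* Fix an algorithm, a $d$-cube and an integer $n\ge d$. Let $P$ give mass $1/n$ to each of $z_1,\dots,z_d$ and the remaining mass to $z_0$. Draw $g$ uniformly from the cube, and put $\theta:=(1-1/n)^t$. Then, for $a>0$,

$$E\bigl[n\,d_P(g,h_t)\bigr]\ge\frac{d\theta}2,\qquad\Pr\Bigl\{n\,d_P(g,h_t)\le\frac{d\theta}2-a\Bigr\}\le\exp\Bigl(-\frac{8a^2}{5d}\Bigr).$$

*Proof:* Let $I$ be the set of $i\ge1$ for which $z_i$ is not sampled, so that $E|I|=d\theta$. Put $\xi_i:=1-h_t(g(z_i)\mid z_i)$ and $W:=\sum_{i\in I}\xi_i$. Then $W\le n\,d_P(g,h_t)$.

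Condition on the data, and let $i\in I$. Given also the values of $g$ at all the other points of the cube, $g(z_i)$ is uniform on a set of at least two labels. Thus $\xi_i\in[0,1]$ has conditional mean at least $1/2$ given the other $\xi_{i'}$. This proves the first claim.

Applying Hoeffding's lemma to the $\xi_i$ one at a time gives, for $\lambda>0$,

$$E[e^{-\lambda W}\mid\text{data}]\le\exp(-\lambda|I|/2+\lambda^2d/8).$$

The indicators of empty cells in a multinomial sample are negatively associated [11]. The expectation of $e^{-\lambda|I|/2}$ is therefore at most its value for independent indicators, which is at most $\exp(-\lambda d\theta/2+\lambda^2d/32)$. By Markov's inequality, the probability in question is at most $\exp(-\lambda a+5\lambda^2d/32)$. Take $\lambda=16a/(5d)$. □

Lemma 3 applies to cubes as follows. A $d$-cube with $d\le m$ has at most $|Y|^m$ members. It can therefore be listed as a $k$-tuple, $k=(|Y|^m)!$, in which all members appear equally often. The set of such tuples together with their points $z_0,\dots,z_d$ is Borel. Hence the set of such tuples together with the distribution $P$ of Lemma 4 is analytic.

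*Theorem 1:* For every $t\ge1$, $R(t)\ge\kappa_t\Psi(t)$.

*Proof:* Fix an algorithm, let $\ell(g,P):=E_{P^t}[d_P(g,h_t)]$, and let $\Lambda$ be as in Lemma 3. Use Lemma 4 with $n=t+1$. For $1\le d\le t$, the average of $\ell(\cdot,P)$ over any $d$-cube is at least

$$\frac d{2(t+1)}\Bigl(\frac t{t+1}\Bigr)^t=\frac{\kappa_td}t.$$

Lemma 3 supplies $\rho$ with $\int\rho\,dQ\le\Lambda+\eta$ whose averages over cubes obey the same bounds. Define $w:=\lfloor t\rho/\kappa_t\rfloor$ where $\rho<\kappa_t$, and $w:=\infty$ elsewhere.

For $d<t$, the set $\{w\le d\}=\{\rho<\kappa_t(d+1)/t\}$ contains no $(d+1)$-cube. For finite $d\ge t$, the set $\{w\le d\}$ equals $\{w\le t-1\}$. Thus $w$ is a grading. Since $\kappa_t\min\{1,w/t\}\le\rho$, we obtain $\kappa_t\Psi(t)\le\Lambda+\eta$. Let $\eta\to0$ and take the infimum over algorithms. □

### B. From a Grading to an Algorithm

For $v\in Y^m$, let $v^{(i)}$ be $v$ with coordinate $i$ deleted, and put $U^{(i)}:=\{v^{(i)}:v\in U\}$.

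*Lemma 5 (Graded Density Inequality):* Let $\omega:Y^m\to\{0,\dots,m\}$. Suppose that, for each $d<m$, no projection of $\{\omega\le d\}$ onto $d+1$ coordinates contains a pseudo-cube. Then, for every $U\subseteq Y^m$,

$$\sum_{i=1}^m\bigl(|U|-|U^{(i)}|\bigr)\le\sum_{v\in U}\omega(v).\tag{3}$$

Consequently, there are maps $\pi_i:Y^{m-1}\to Y$ such that

$$\#\{i:\pi_i(v^{(i)})\ne v_i\}\le\omega(v)\qquad\text{for every }v\in Y^m.\tag{4}$$

For binary labels, the left side of (3) counts the edges of the one-inclusion graph of $U$. The inequalities of [16] and [23] charge every vertex the dimension of the whole set, whereas (3) charges each vertex only its own grade. Equality holds for $U=\{0,1\}^m$ graded by the number of ones.

The first step of the proof is the spanning lemma of [13], reproved here for completeness. The second refines the basis count of [23] by adapting the basis to all grades at once. The use of Hall's theorem with vertex-dependent bounds is familiar from agnostic learning [21], [22].

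*Proof:* *Step 1.* Let $V_d:=\{v\in U:\omega(v)\le d\}$, with $d<m$. We claim that every real function on $V_d$ is a sum of functions depending on at most $d$ coordinates each.

If not, there is a nonzero signed measure $\nu$ on $V_d$ whose marginals on all sets of at most $d$ coordinates vanish. Let $S$ be a minimal set of coordinates with marginal $\nu_S\ne0$. Then $|S|>d$. By minimality, $\nu_S$ sums to zero along every axis-parallel line of $Y^S$. No such line can contain exactly one point of the support of $\nu_S$. This support is therefore a pseudo-cube in the projection of $V_d$ onto $S$. Projecting further onto $d+1$ coordinates contradicts the hypothesis.

*Step 2.* Let $L_d\subseteq\mathbb R^U$ be the span of the functions depending on at most $d$ coordinates. By Step 1, restriction maps $L_d$ onto $\mathbb R^{V_d}$, so $\dim L_d\ge|V_d|$.

Build a basis of $L_m=\mathbb R^U$ by extending bases along $L_0\subseteq L_1\subseteq\dots\subseteq L_m$. Choose each function $\varphi$ added at stage $d$ to depend only on a set $S_\varphi$ of $d$ coordinates. The basis functions with $i\notin S_\varphi$ are linearly independent functions of $v^{(i)}$, so there are at most $|U^{(i)}|$ of them. Hence

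$$\sum_{i=1}^m|U^{(i)}|\ \ge\ \sum_\varphi(m-|S_\varphi|)\ =\ \sum_{d=0}^{m-1}\dim L_d\ \ge\ \sum_{d=0}^{m-1}|V_d|\ =\ \sum_{v\in U}(m-\omega(v)).\tag{5}$$

This is (3).

*Step 3.* The left side of (5) is the number of axis-parallel lines that meet $U$. Since (5) holds for all $U$, Hall's theorem allots to every $v\in Y^m$ a set of $m-\omega(v)$ lines through $v$, with no line allotted twice. If the line through $v$ in direction $i$ is allotted to $v$, put $\pi_i(v^{(i)}):=v_i$. Define the remaining values arbitrarily. Then (4) holds. □

Fix a Borel linear order on $X$. For each $m$, and each of the finitely many $\omega$ admitted by Lemma 5, fix maps $\pi_i$ satisfying (4). The following procedure uses the first example as an anchor.

*Procedure 1:* Given a grading $w$, data $(x_j,y_j)_{j\le t}$ and a query point $x$:

1) Sort $x_2,\dots,x_t,x$ into a nondecreasing list $z_1,\dots,z_t$.
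2) For $v\in Y^t$, set
$$\omega(v):=\min\bigl\{t,\ \inf\{w(f):f\in F,\ f(x_1)=y_1,\ (f(z_1),\dots,f(z_t))=v\}\bigr\}.$$
3) If $x$ occurs among $x_2,\dots,x_t$, predict the label of its first occurrence. Otherwise, let $i$ be its position in the list, and predict the value of $\pi_i$ on the labels at the other positions. □

The function $\omega$ satisfies the hypothesis of Lemma 5, because a violation would give a $(d+1)$-cube in $\{w\le d\}$ with anchor $x_1$. The conditions $\omega(v)\le d$ define analytic sets of inputs, so the procedure is universally measurable. For data labeled by a function, its prediction does not depend on the order of $x_2,\dots,x_t$.

*Theorem 2:* For every grading $w$, the hypothesis $h_t$ of Procedure 1 satisfies

$$E_{P^t}[d_P(g,h_t)]\le\min\{1,w(g)/t\}\qquad\text{for all }g\in F,\ P\in\mathcal P^*,\ t\ge1.$$

*Proof:* Fix $g$ and $x_1,\dots,x_{t+1}$. For each $j\in\{2,\dots,t+1\}$, use $x_j$ as the query and the other points as data. The list $z$, the function $\omega$ and the maps $\pi_i$ are the same in all $t$ runs. A query repeated in the list is answered correctly, and the other queries occupy distinct positions. Applying (4) to $v=(g(z_1),\dots,g(z_t))$ shows that

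$$\text{at most }w(g)\text{ of these }t\text{ runs make an error.}\tag{6}$$

The result follows from the exchangeability of $x_2,\dots,x_{t+1}$. □

The same proof works without the anchor, with $m=t+1$ and $\mathrm{DS}$ in place of $\operatorname{adim}$. For nested Borel classes $H_1\subseteq H_2\subseteq\cdots$, take $w(g):=\min\{\mathrm{DS}(H_j):g\in H_j\}$. This gives one algorithm with mean error at most $\mathrm{DS}(H_j)/(t+1)$ on $H_j$, for all $j$ and $t$ simultaneously. This is exactly the bound that the one-inclusion algorithm provides when $j$ is known.

### C. The Optimal Learning Curve

*Theorem 3:* For every class $F$, prior $Q$ and $t\ge1$,

$$\kappa_t\Psi(t)\le R(t)\le\Psi(t),\qquad\tfrac18\bar\tau(t)\le R(t)\le4\bar\tau(t).\tag{7}$$

The constants $1$ and $\lim_t\kappa_t=1/(2e)$ are optimal. For each $\eta>0$, there is a concept class with a prior for which $\liminf_tR(t)/\Psi(t)>1-\eta$, and another for which $\limsup_tR(t)/\Psi(t)<1/(2e)+\eta$.

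*Proof:* The inequalities follow from Theorems 1 and 2, Lemma 1 and $\kappa_t\ge1/8$. Optimality is proved in Examples 2 and 3 below. □

In particular, $R(t)\to0$ if and only if $\tau(d)\to0$, and $R(t)=O(1/t)$ if and only if $\sum_d\tau(d)<\infty$. If $\tau(d)$ has order $d^{-\alpha}$, then $R(t)$ has order $t^{-\alpha}$, $(\ln t)/t$ or $1/t$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. With the single grading of Lemma 1, Procedure 1 is within a factor $32(1+\eta)$ of optimal at every sample size.

The first example is modeled on the worst-case lower bound of Li, Long and Srinivasan [20].

*Example 2 (The Constant 1):* Let $X$ be the node set of the complete $b$-ary tree of depth $n$. The target is the indicator of the path from the root to a uniformly random leaf. No two nodes are shattered, so $\Psi(t)\le1/t$.

Fix $\lambda>0$. For large $t$, let $P$ give mass $\lambda/t$ to every nonroot node and the remaining mass to the root. In the limit $t\to\infty$, the nonroot nodes are absent from the sample independently, each with probability $p:=e^{-\lambda}$. Call the sample *good* if every internal node has at least $bp/2$ absent children. By Hoeffding's inequality, the limiting probability of a bad sample is at most $b^ne^{-bp^2/2}$.

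Let $u$ be the deepest sampled node with label 1, or the root if there is none. Let $J$ be the number of levels below $u$. The posterior is uniform on the leaves reached from $u$ through absent nodes. For a good sample there are at least $(bp/2)^J$ such leaves, while a node strictly below $u$ lies on at most $b^{J-1}$ paths.

Suppose that $b\ge2(2/p)^n$ and that the sample is good. Then each node strictly below $u$ has posterior probability at most $1/2$ of carrying label 1. Any hypothesis has conditional mean loss at that node at least equal to this probability, and these probabilities add up to $J$. In the limit, $\Pr\{J\ge j\}=p^j$ for $j\le n$. Therefore

$$\liminf_t\frac{R(t)}{\Psi(t)}\ge\liminf_t\,tR(t)\ge\lambda\Bigl(\sum_{j=1}^np^j-nb^ne^{-bp^2/2}\Bigr).$$

As $b\to\infty$ and then $n\to\infty$, the right side tends to $\lambda/(e^\lambda-1)$. This tends to 1 as $\lambda\to0$. □

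For the other constant, we need a class in which cubes cannot be avoided by discarding targets, while the adversary gains almost nothing by using several cubes together.

*Example 3 (The Constant $1/(2e)$):* Fix $d\ge1$. For $v\in\{0,1\}^d$, let $c_v:=(2^j,4^j)\in\mathbb R^2$, where $j$ is the integer with binary digits $v$. A *copy* $\sigma=(a,r)\in\mathbb R^2\times(0,\infty)$ is the configuration $\{a+rc_v\}$. Different pairs of the points $c_v$ span lines of different slopes $2^j+2^{j'}$. Hence two points determine at most one copy containing them.

Let $X$ consist of a point $z_0$ and all pairs $(\sigma,i)$ with $1\le i\le d$. For $u\in[0,1]^2$, put $g_u(\sigma,i):=v_i$ if $\sigma=(a,r)$ and $u=a+rc_v$, and let $g_u$ vanish at all other points. Let $u$ be uniform under $Q$. By the Lebesgue density theorem, every set of positive measure contains a copy. The corresponding concepts form a $d$-cube with anchor $z_0$. Thus $\tau(d-1)=1$, and $\Psi(t)\ge d/t$ for $t\ge d$.

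Consider the following algorithm.

1) If there is no positive example, it predicts 0 everywhere.
2) If positive examples come from two different copies, their common point is $u$, and it returns $g_u$.
3) Otherwise the event $A_\sigma$ occurs for one $\sigma$: there are positive examples, and all of them come from $\sigma$. The algorithm repeats the observed labels, predicts by a fair coin at the unsampled points $(\sigma,i)$, and predicts 0 elsewhere.

Fix $u$, $P$ and $t\ge2$. A fresh point $x_{t+1}$ can cause a loss in two ways.

First, it may be a positive point at which 0 is predicted. Then the positive examples among $x_1,\dots,x_{t+1}$ involve at most two copies, and $x_{t+1}$ is the only positive example from its copy. At most two of the $t+1$ indices can have this property. The probability of this case is therefore at most $2/(t+1)$.

Second, $A_\sigma$ may occur with $x_{t+1}=(\sigma,i)$ unsampled, at a loss of $1/2$. Let $q$ be the mass of all positive points, $q_\sigma$ that of the positive points from $\sigma$, and $p$ that of $(\sigma,i)$. Then $\Pr(A_\sigma)=\int_{1-q}^{1-q+q_\sigma}ts^{t-1}ds$, and

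$$\Pr\{A_\sigma,\ (\sigma,i)\text{ unsampled}\}\le\int_{1-q}^{1-q+q_\sigma}t(s-p)_+^{t-1}\,ds\le(1-p)^{t-1}\Pr(A_\sigma).$$

The first inequality is an equality if $(\sigma,i)$ is negative. If it is positive, the exact probability is the same integral started at $1-q+p$.

Multiply by $p$, use $p(1-p)^{t-1}\le1/(e(t-1))$, and sum over the countably many points of positive mass. The events $A_\sigma$ are disjoint, so

$$R(t)\le\frac2{t+1}+\frac d{2e(t-1)},\qquad\limsup_t\frac{R(t)}{\Psi(t)}\le\frac1{2e}+\frac2d.$$

Since $d$ is arbitrary, the claim follows. □

## IV. Sample Complexity Evaluation

The learning curve depends on an average of the dimension tail. The sample complexity depends on its quantiles,

$$D(\delta):=\min\{\operatorname{adim}H:H\text{ Borel},\ Q(F\setminus H)\le\delta\}\in\{0,1,\dots,\infty\}.$$

To obtain high confidence, we average over prefixes of the data. This device, and its analysis by a forward and a reverse martingale, are due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. The version below preserves the leading constant.

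*Algorithm 1:* Choose a grading $w$ and a number $\gamma>0$. Given $t$ examples:

1) Put $s:=\lceil t/(1+\gamma)\rceil$.
2) For $j=s,\dots,t$, compute $h_j$ by Procedure 1 from the first $j$ examples.
3) Return the average $\bar h_t$ of $h_s,\dots,h_t$. □

*Lemma 6:* For all $g$, $P$ and $L>0$, with probability at least $1-e^{-L}$,

$$d_P(g,\bar h_t)\le\frac{(1+\gamma)^2}t\Bigl(w(g)+\frac{2L}{\gamma^2}\Bigr).$$

If $w(g)=0$, the error is zero almost surely.

*Proof:* The last statement follows from Theorem 2. For the first, assume $w(g)<\infty$ and draw one further point $x_{t+1}$. Let $m_j$ be the indicator that $h_j$ errs at $x_{j+1}$. Put

$$M:=\sum_{j=s}^tm_j,\quad S:=\sum_{j=s}^td_P(g,h_j),\quad n:=t-s+1,\quad\alpha:=\frac\gamma{1+\gamma}.$$

We have $E[(1+\gamma)^{-m_j}\mid x_1,\dots,x_j]=1-\alpha d_P(g,h_j)\le e^{-\alpha d_P(g,h_j)}$. Successive conditioning gives

$$E\bigl[e^{\alpha S}(1+\gamma)^{-M}\bigr]\le1.$$

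Let $\mathcal G_j$ be the $\sigma$-algebra of events invariant under permutations of $x_2,\dots,x_{j+1}$. The variables $m_{j+1},\dots,m_t$ are $\mathcal G_j$-measurable, and (6) gives $E[m_j\mid\mathcal G_j]\le w(g)/s$. Conditioning on $\mathcal G_s,\mathcal G_{s+1},\dots$ in turn, we find

$$E\bigl[(1+\gamma)^M\bigr]\le\exp(\gamma nw(g)/s).$$

The Cauchy–Schwarz inequality now yields $E[e^{\alpha S/2}]\le\exp(\gamma nw(g)/(2s))$. By Markov's inequality, with probability at least $1-e^{-L}$,

$$d_P(g,\bar h_t)=\frac Sn\le\frac{(1+\gamma)w(g)}s+\frac{2L}{\alpha n}.$$

It remains to use $s\ge t/(1+\gamma)$ and $n\ge\alpha t$. □

*Theorem 4:* Let $0<\epsilon\le1/8$, $0<\delta<\tau(0)$ and $0<\beta<1$. Put

$$D^+:=D((1-\beta)\delta),\qquad D^-:=D\Bigl(\frac\delta{1-\beta}\Bigr),\qquad L:=\ln\frac{2\tau(0)}{\beta\delta}.$$

Then

$$t^*(\delta,\epsilon)\le\Bigl\lceil\frac1\epsilon\bigl((D^+)^{1/3}+(2L)^{1/3}\bigr)^3\Bigr\rceil,\tag{8}$$

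$$t^*(\delta,\epsilon)\ge\frac1\epsilon\Bigl(\frac{D^-}{2e}-4\sqrt{D^-\ln(1/\beta)}\Bigr)-1,\tag{9}$$

$$t^*(\delta,\epsilon)\ge\frac1{4\epsilon}\ln\frac{\tau(0)}{2\delta}.\tag{10}$$

If $D^-=\infty$, (9) means that $t^*=\infty$.

*Proof:* For (8), assume $D^+<\infty$. Since $\delta<\tau(0)$, we have $D^+\ge1$. Let $H$ attain $D^+$, and choose a Borel set $H_0$ with $\operatorname{adim}H_0=0$ and $Q(F\setminus H_0)\le2\tau(0)$. Define a grading by $w=0$ on $H\cap H_0$, $w=D^+$ on $H\setminus H_0$, and $w=\infty$ outside $H$.

Run Algorithm 1 with $\gamma:=(2L/D^+)^{1/3}$. On $H\setminus H_0$, the bound of Lemma 6 equals $(1+\gamma)^3D^+/t$. This is at most $\epsilon$ when $t$ is the right side of (8). For every kernel, the failure probability is then at most $(1-\beta)\delta+2\tau(0)e^{-L}=\delta$.

For the lower bounds, suppose that an algorithm succeeds with $t$ examples. Put $\ell(g,P):=P^t\{d_P(g,h_t)>\epsilon\}$, so that $\Lambda\le\delta$ in Lemma 3. Suppose further that every $d$-cube contains a tuple from an analytic family on which the average of $\ell$ is at least $b>0$. Then the set $\{\rho<b\}$ given by Lemma 3 contains no $d$-cube. Markov's inequality, followed by $\eta\to0$, gives

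$$\tau(d-1)\le\delta/b.\tag{11}$$

To prove (9), let $1\le d\le D^-$ be an integer, put $a:=\sqrt{d\ln(1/\beta)}$, and suppose that $d/(2e)>4a$. It suffices to show that $\epsilon(t+1)>d/(2e)-a$ for every such $d$. Assume the contrary, and put $n:=\max\{d,t+1\}$. Since $d/(2e)-a>3d/(8e)>\epsilon d$, we have $\epsilon n\le d/(2e)-a$. Also $\theta=(1-1/n)^t\ge1/e$. By Lemma 4, (11) holds with $b=1-\beta^{8/5}$. Thus $\tau(d-1)<\delta/(1-\beta)$, which contradicts $d\le D^-$.

To prove (10), note that every 1-cube contains two functions that agree at $z_0$ and differ at $z_1$. Give $z_1$ mass $3\epsilon$ and $z_0$ the rest. With probability $(1-3\epsilon)^t\ge e^{-4\epsilon t}$, only $z_0$ is sampled. The two targets then lead to the same hypothesis, which has error at least $3\epsilon/2$ against one of them. Apply (11) with $d=1$ and $b=e^{-4\epsilon t}/2$. □

Taking $\beta=1/2$ gives universal constants $c,C>0$ such that, for $\epsilon\le1/8$ and $0<\delta\le\tau(0)/4$,

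$$c\,\frac{D(2\delta)+\ln(\tau(0)/\delta)}\epsilon\le t^*(\delta,\epsilon)\le C\,\frac{D(\delta/2)+\ln(\tau(0)/\delta)}\epsilon.$$

If $D(\delta)\sim A\delta^{-\alpha}$ as $\delta\to0$, with $A,\alpha>0$, then $\beta$ may be taken arbitrarily small. Uniformly in $\epsilon\le1/8$, this gives

$$\frac1{2e}-o(1)\le\frac{\epsilon\,t^*(\delta,\epsilon)}{D(\delta)}\le1+o(1).$$

## V. Dispersability and Learnability of Real-Valued Classes

### A. Setting and Definitions

In this section $Y=[0,1]$, the error is $d_P(g,f):=\int|g-f|\,dP$, and all algorithms are proper, as in [8].

*Definition 4 (D.F. Dispersability [8]):* Let

$$\operatorname{disp}(r,s):=\inf\,\sup_KE_{\Pr_s}\bigl[d_{K(g)}\bigl(g,f_{i(x,g)}(x)\bigr)\bigr].$$

The infimum is over universally measurable maps $f_1,\dots,f_r:X^s\to F$ and $i:X^s\times F\to\{1,\dots,r\}$. Thus $i(x,\cdot)$ partitions $F$ on the basis of the unlabeled sample $x$, and the $f_j(x)$ represent the cells. The class is *d.f. dispersable* if $\inf_{r,s}\operatorname{disp}(r,s)=0$. □

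*Definition 5 (Learnability From Rounded Labels):* The class is *d.f. learnable w.p.i. from rounded labels* if, for each $\epsilon>0$, there are integers $t,q$ and a proper map $a_t$ that sees only $(x_j,\lfloor qg(x_j)\rfloor)_{j\le t}$ and satisfies $\sup_KE[d_{K(g)}(g,h_t)]\le\epsilon$. □

For concepts, Definitions 1 and 5 are equivalent. Indeed, rounding loses no information, errors are bounded, and surplus examples can be ignored.

Recall that $H$ *$\gamma$-shatters* $z_1,\dots,z_d$ if there are levels $c_i$ and functions $g_v\in H$, $v\in\{0,1\}^d$, such that $g_v(z_i)\ge c_i+\gamma$ when $v_i=1$ and $g_v(z_i)\le c_i-\gamma$ when $v_i=0$. The supremum of such $d$ is the fat-shattering dimension $\operatorname{fat}_\gamma(H)$. Its role in learning from imprecise labels without a prior was established in [3].

### B. Necessary and Sufficient Conditions

*Theorem 5:* For a class $F$ of $[0,1]$-valued functions with prior $Q$, the following are equivalent:

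a) $F$ is d.f. learnable w.p.i. from rounded labels;

b) $F$ is d.f. dispersable;

c) for each $\delta>0$ there is a Borel set $H$ with $Q(H)\ge1-\delta$ and $\operatorname{fat}_\gamma(H)<\infty$ for all $\gamma>0$.

For a concept class, these conditions are also equivalent to d.f. PAC learnability w.p.i., to $\tau(d)\to0$, and to $R(t)\to0$.

*Proof:* *a) implies b).* We run the learner on all possible label strings, as in [4] and [17]. Take $s=t$ and $r=(q+1)^t$. Let $f_j(x)$ be the output on the sample $x$ with the $j$th string of rounded labels, and let $i(x,g)$ index the string produced by $g$. The resulting dispersion equals the mean error of the learner.

*b) implies c).* Fix $\gamma,\delta\in(0,1)$. Choose maps as in Definition 4 such that

$$\ell(g,P):=E_{P^s}\bigl[d_P(g,f_{i(x,g)}(x))\bigr]$$

has $\Lambda<\gamma\delta/8$ in the notation of Lemma 3. Take an integer $d\ge8\ln(2r)$. Suppose that $\{g_v\}$ $\gamma$-shatters $z_1,\dots,z_d$ at levels $c_i$, and let $P$ be uniform on these points.

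For any function $f$, we have $|g_v(z_i)-f(z_i)|\ge\gamma$ whenever $v_i$ differs from the indicator of $f(z_i)\ge c_i$. By Hoeffding's inequality, $d_P(g_v,f)\le\gamma/4$ for at most a fraction $e^{-d/8}\le1/(2r)$ of the vectors $v$. Hence, for every $x$, at least half of the $g_v$ are farther than $\gamma/4$ from all of $f_1(x),\dots,f_r(x)$. The average of $\ell(g_v,P)$ is therefore at least $\gamma/8$.

The tuples $((g_v)_v,P)$ of this form constitute an analytic set. Lemma 3 gives $\rho$ with $\int\rho\,dQ\le\gamma\delta/8$ such that $\{\rho<\gamma/8\}$ does not $\gamma$-shatter any $d$ points. By Markov's inequality, this set has probability at least $1-\delta$. Apply this with $(2^{-j},2^{-j}\delta)$ in place of $(\gamma,\delta)$ for all $j\ge1$, and intersect the resulting sets.

*c) implies a).* Let $H$ be as in c). By [2], for each fixed $\alpha>0$, the restrictions of $H$ to any $t$ points can be covered by $\exp(O(\ln^2t))$ balls of radius $\alpha$ in the maximum norm, uniformly in the points. The same is then true of $\{|f-g|:f,g\in H\}$. Symmetrization and Hoeffding's inequality give

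$$\Delta_t:=\sup_PE_{P^t}\sup_{f,g\in H}\Bigl|d_P(g,f)-\frac1t\sum_{j=1}^t|g(x_j)-f(x_j)|\Bigr|\longrightarrow0.$$

The inner supremum is universally measurable, being a supremum of a Borel function over a Borel set.

Use the Jankov–von Neumann theorem to select a member of $H$ with the observed rounded labels, and return a fixed member of $F$ if there is none. For $g\in H$, the output differs from $g$ by at most $1/q$ on the sample. For every kernel, the mean error is therefore at most $\delta+1/q+\Delta_t$, which can be made arbitrarily small.

For concepts, $\operatorname{fat}_\gamma$ is the VC-dimension when $\gamma\le1/2$, so c) says that $\tau(d)\to0$. The remaining equivalences follow from (7) and the remark after Definition 5. □

Theorem 5 gives the conclusion of [8, Th. 9] with no assumption on the set of kernels. The proof that a) implies b) does not use the standard Borel structure. Together with [8, Th. 7], it therefore removes that assumption in the original setting of [8] as well.

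Rounding cannot be omitted for real-valued classes. The reason, familiar from [3], is that one exact label may encode the whole target.

*Example 4:* Let $X=\{1,2,\dots\}$, let $b_1,b_2,\dots$ be fair independent bits, and put

$$g_b(j):=\frac12\Bigl(b_j+\sum_{i\ge1}b_i3^{-i}\Bigr).$$

This value is at most $1/4$ if $b_j=0$ and at least $1/2$ if $b_j=1$. One exact label therefore determines $b_j$, then the sum, and hence all of $b$. On the other hand, a set $H$ with $Q(H)>0$ realizes at least $Q(H)2^n$ strings $b_1,\dots,b_n$ for every $n$. By Sauer's lemma, $\operatorname{fat}_{1/8}(H)=\infty$. The class is thus learnable from one example but is not d.f. dispersable. □

## VI. Concluding Remarks

For finitely many labels, distribution-free learning with a prior is governed by the dimension tail $\tau$. Its limit decides learnability, its running average gives the order of the learning curve, and its quantiles bound the sample complexity from both sides. The optimal grading determines the learning curve within a factor tending to $2e$, and Examples 2 and 3 show that this factor cannot be reduced.

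Two questions remain open. The quantitative upper bounds use improper hypotheses, and we have not determined the optimal curve for proper algorithms. For real-valued classes, Theorem 5 is qualitative, and we know of no counterpart of (7) with universal constants.
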